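# How Many Continuous Branches Does Rank-One Downlink Beamforming Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that the channels of a multiuser downlink depend continuously on $p$ real parameters. The beamformers must meet SINR targets, $s$ soft-shaping constraints, and $k$ individual shaping inequalities per user, where $s+k\le2$. Each instance can then be solved through its semidefinite relaxation, but the beamformers cannot always follow the channels continuously. We determine how many continuous rules, or branches, are needed so that at every parameter value one of them is feasible and within a fixed factor $\gamma>1$ of the minimum power. The worst case is taken over all system sizes and all strictly feasible families on compact polyhedra of dimension at most $p$. The answer does not depend on $\gamma$. It is $\lfloor p/3\rfloor+1$ without shaping constraints and $\lfloor p/2\rfloor+1$ with one soft-shaping constraint or one individual constraint per user. A second soft-shaping constraint costs no further branch unless $p=1$. One constraint of each kind requires $\lceil p/2\rceil+1$ branches, and two individual constraints per user require $p+1$. The lower bounds hold even if optimal power control is applied to every branch.**

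***Index Terms*—Downlink beamforming, parametric semidefinite program, rank reduction, Schwarz genus, shaping constraints, topological lower bound.**

## I. Introduction

Minimum-power downlink beamforming with covariance channel information is a nonconvex problem whose semidefinite program (SDP) relaxation is often exact. Bengtsson and Ottersten proved exactness under signal-to-interference-plus-noise ratio (SINR) constraints [2], and indefinite shaping constraints were added in [3]. Huang and Palomar [1] showed that either two soft-shaping constraints or two individual shaping constraints per user can be accommodated. Other recovery procedures and exactness conditions appear in [4]–[6].

These results treat one instance at a time, and the rank reduction procedures of [1] make discrete choices along the way. A transmitter faces a continuum of instances. It may track the channels, interpolate a table, or evaluate a trained network, as in [7]. It is therefore natural to ask whether the procedures of [1] can be improved so that their output depends continuously on the data, and, if they cannot, how much switching is unavoidable.

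Earlier work does not answer this question. Time-varying SDPs are studied in [8] and [9], but without a rank constraint. For a single user without shaping constraints, the beam is a principal eigenvector, and the first obstruction is the codimension-three eigenvalue crossing of von Neumann and Wigner [10]. Failures of continuity in inverting the numerical range of one fixed matrix are studied in [11]. The idea of counting continuous branches is due to Schwarz [12]; Smale [13] applied it to root finding and Farber [14] to motion planning. We are not aware of an earlier determination of this number for beamforming.

This paper makes three contributions:

i) We give explicit families that need many branches, however large the tolerated power loss. For example, $L$ users with two antennas each can need $L+1$ branches. One user with $K\ge3$ antennas and one soft-shaping constraint can need $K-1$.

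ii) We show that, with at most one individual constraint per user and $s+k\le2$, a suitable set of near-optimal beamformers has at most two components, for any number of users. The two components have an order that cannot reverse in a limit.

iii) We derive upper bounds that match the examples for every $p$ and all $s+k\le2$. They separate the first two solvable classes of [1]: one needs about $p/2$ branches and the other exactly $p+1$.

Section II states the problem and the main theorem. Section III describes the solution sets, and Section IV constructs the branches. Section V contains the lower-bound examples, and Section VI concludes.

*Notation:* For Hermitian matrices, $A\bullet B=\operatorname{tr}(AB)$. The letter $j$ is the imaginary unit. A *density matrix* on a subspace $\mathcal N$ is a matrix $P\succeq0$ with unit trace and range in $\mathcal N$. When $\dim\mathcal N=2$, these matrices form the *Bloch ball* $\{(I+n\cdot\sigma)/2: n\in\mathbb R^3,\ \|n\|\le1\}$, where $\sigma$ lists the Pauli matrices. Its boundary consists of the rank-one elements. A nonempty space is *$r$-connected* if every map into it from a sphere of dimension at most $r$ extends over the ball. Thus $(-1)$-connected means nonempty.

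## II. Motivation and Contribution: Beamforming Over a Family of Channels

### A. System Model and Semidefinite Relaxation

We use the model of [1], with $L$ users and beamformers $w_l\in\mathbb C^K$. Let $R_{ml}\succeq0$ be the channel covariance from the transmitter of user $l$ to user $m$. Let $\rho_m>0$ be the SINR target and $\sigma_m^2>0$ the noise power. Put $A_{mm}=R_{mm}$, $A_{ml}=-\rho_mR_{ml}$ for $l\ne m$, and $b_m=\rho_m\sigma_m^2$. The relaxation is

$$
\begin{cases}
\underset{X_1,\dots,X_L\succeq0}{\text{minimize}} & \sum_l \operatorname{tr}X_l\\
\text{subject to} & \sum_l A_{ml}\bullet X_l\ge b_m,\quad m=1,\dots,L\\
& \sum_l S_{il}\bullet X_l\le\tau_i,\quad i=1,\dots,s\\
& B_{il}\bullet X_l\ge0,\quad i=1,\dots,k,\ \ l=1,\dots,L.
\end{cases}\tag{1}
$$

Here $S_{il}\succeq0$, and the $B_{il}$ are arbitrary Hermitian matrices. The beamforming problem adds the requirement $X_l=w_lw_l^H$.

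In a *$p$-parameter family*, all data are continuous functions of $t\in T$, where $T$ is a metric space homeomorphic to a finite simplicial complex of dimension at most $p$. The family is *regular* if, for every $t$, some feasible point of (1) satisfies all the linear inequalities strictly. We write $v(t)$ for the optimal value of (1).

### B. Continuous Branches

A *branch* is a continuous map $t\mapsto(W_1(t),\dots,W_L(t))$ on $T$, with each $W_l(t)\succeq0$ of rank at most one. Fix $\gamma>1$. The branch *serves* $t$ if there are scalars $x_l\ge0$ such that $(x_lW_l(t))_l$ is feasible and has power at most $\gamma v(t)$.

We ask for continuity of $w_lw_l^H$ only, because the phase of $w_l$ has no effect in (1). The power control and the choice among branches may be arbitrary.

Let $N_\gamma(s,k,p)$ be the least $N$ such that every regular $p$-parameter family, with any $L$ and $K$, has $N$ branches that together serve all of $T$.

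This number also bounds the branching of algorithms. Consider an algorithm made of continuous operations and finitely many sign tests. Each computation path handles a locally closed subset of $T$, on which its beam directions are continuous. Beam directions form a manifold, so they extend continuously to an open neighborhood of that subset. Multiplying by a continuous function that is positive on the neighborhood and zero elsewhere gives a branch. Hence an algorithm that meets the factor $\gamma$ throughout a worst-case family has at least $N_\gamma(s,k,p)$ computation paths.

### C. The Number of Branches in the Solvable Classes

*Theorem 2.1:* For every $\gamma>1$, every integer $p\ge0$, and $s+k\le2$, the number $N_\gamma(s,k,p)$ is as follows.

| Soft-shaping constraints $s$ | Individual constraints per user $k$ | $N_\gamma(s,k,p)$ |
|:-:|:-:|:-:|
| 0 | 0 | $\lfloor p/3\rfloor+1$ |
| 1 | 0 | $\lfloor p/2\rfloor+1$ |
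| 0 | 1 | $\lfloor p/2\rfloor+1$ |
| 2 | 0 | $\lfloor p/2\rfloor+1$ if $p\ne1$; $2$ if $p=1$ |
| 1 | 1 | $\lceil p/2\rceil+1$ |
| 0 | 2 | $p+1$ |

The upper bounds are proved in Section IV and the lower bounds in Section V.

*Corollary 2.2:* Let $s+k\le2$ and $\gamma>1$. One branch suffices for every regular $p$-parameter family if and only if $s+k+p\le2$.

For a single continuous rule, then, each channel parameter uses up one of the two spare constraints in [1].

The rows $(2,0)$ and $(0,2)$ are classes I and II of [1], the latter in inequality form. Class III adds nulls, which confine $w_l$ to a subspace. The theorem is unchanged by nulls if the projector $\Pi_l(t)$ onto this subspace is continuous and regularity holds within the subspaces. To see this, replace each constraint matrix $H$ acting on $X_l$ by $\Pi_lH\Pi_l$, and replace each resulting branch by $(\Pi_lW_l\Pi_l)_l$. Indefinite equality constraints are not covered.

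## III. Rank-One Solution Sets of the Separable Program

In this section and the next, we fix a regular family and $\gamma>1$.

### A. An Auxiliary Problem

We spend the tolerance $\gamma$ to obtain a problem whose solutions are described by equations. Put $S_{0l}=I$ and $\tau_0=\gamma v(t)$. For $\eta>0$, define

$$
C_{il}=\frac{S_{il}}{\tau_i}+\eta I,\qquad c_i(X)=\sum_lC_{il}\bullet X_l,\qquad i=0,\dots,s,
$$

and let $\tilde b_m=b_m+\eta$ and $\tilde B_{il}=B_{il}-\eta I$. For an integer $\nu\ge2$, consider

$$
\begin{cases}
\underset{X_1,\dots,X_L\succeq0}{\text{minimize}} & \sum_{i=0}^s c_i(X)^\nu\\
\text{subject to} & \sum_lA_{ml}\bullet X_l\ge\tilde b_m,\qquad \tilde B_{il}\bullet X_l\ge0\quad\text{for all } m,i,l.
\end{cases}\tag{2}
$$

Let $\mathcal X_t$ be its set of minimizers. Let $O_t$ be the set of minimizers all of whose blocks have rank one.

*Lemma 3.1:* One can choose $\eta$ and $\nu$, independently of $t$, so that the following hold.

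(a) Each $\mathcal X_t$ is nonempty and convex, and $\{(t,X):X\in\mathcal X_t\}$ is compact. Every $X\in\mathcal X_t$ has nonzero blocks, satisfies the linear inequalities of (1) strictly, and has power below $\gamma v(t)$. The values $c_i^\star=c_i(X)$ depend only on $t$, and do so continuously.

(b) For $P=(P_1,\dots,P_L)$, put $G(P)=[A_{ml}\bullet P_l]_{m,l}$ and

$$
f_i(P)=\det\begin{bmatrix}G(P)&\tilde b\\ (C_{il}\bullet P_l)_l&c_i^\star\end{bmatrix},\qquad i=1,\dots,s.\tag{3}
$$

For each $t$, the normalization $P_l=X_l/\operatorname{tr}X_l$ maps $\mathcal X_t$ homeomorphically onto

$$
\{P\in\mathcal D_1\times\dots\times\mathcal D_L: f_1(P)=\dots=f_s(P)=0\}.
$$

Here $\mathcal D_l$ consists of the density matrices on a subspace $\mathcal N_l$ that satisfy $k$ conditions, each of the form $\tilde B_{il}\bullet P_l\ge0$ or $\tilde B_{il}\bullet P_l=0$.

*Proof:* See Appendix A. ■

From now on we identify a minimizer with its normalization. We write $\mathcal P_l$ for the rank-one part of $\mathcal D_l$. Note that each $f_i$ is linear in each block separately, and that the graph of $t\mapsto O_t$ is compact.

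### B. At Most Two Components

The first step concerns one block. Part (a) below follows from the decomposition of Huang and Zhang [15]. Connectivity results such as (b) go back at least to Lyubich and Markus [16], and we include a proof for completeness.

*Lemma 3.2:* Let $\mathcal D$ be a nonempty set of density matrices on $\mathcal N$ defined by at most two homogeneous linear equations or weak inequalities. Let $\mathcal P$ be its rank-one part.

(a) $\mathcal P$ is nonempty.

(b) Suppose that at most one condition is an inequality. Then $\mathcal P$ is connected, except in the *chord case*: $\dim\mathcal N=2$, there are two equations, and they define a line through the interior of the Bloch ball.

*Proof:* See Appendix B. ■

Two individual constraints can put every user in the chord case independently, which gives $2^L$ components. If at least one of the two constraints is shared, only one user can disconnect the solution set.

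*Proposition 3.3:* Let $s+k\le2$ and $k\le1$. Then $O_t$ is nonempty. If it is disconnected, then $s+k=2$ and there is a user $d$, called the *pivot*, with the following properties.

- For every choice of $P_l\in\mathcal P_l$, $l\ne d$, the two conditions on $P_d$ are in the chord case.
- $O_t$ has exactly two components. Each contains one endpoint of every such chord and is homeomorphic to $\prod_{l\ne d}\mathcal P_l$.

*Proof:* See Appendix C. ■

### C. Ordering the Components

Suppose that $O_t$ is disconnected, with $k\le1$ and pivot $d$. Write the two equations on $P_d$ as $H_1\bullet P_d=H_2\bullet P_d=0$. For $i\le s$, the matrix $H_i$ represents $f_i$ as a linear function of block $d$. If $k=1$, then $H_2=\tilde B_{1d}$.

For $P\in O_t$, choose an orthonormal basis $u_1,u_2$ of $\mathcal N_d$ with $P_d=u_1u_1^H$, and set

$$
\omega_t(P)=\operatorname{Im}\Big[\,\overline{u_2^HH_1u_1}\;\,u_2^HH_2u_1\Big].\tag{4}
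$$

This does not depend on the phases of $u_1$ and $u_2$. If $H_i$ compresses to $\alpha_iI+h_i\cdot\sigma$ on $\mathcal N_d$ and $P_d$ has Bloch vector $n$, then $\omega_t(P)=(h_1\times h_2)\cdot n$.

The chord is parallel to $h_1\times h_2$, and its midpoint is orthogonal to that vector. Hence $\omega_t$ has opposite nonzero values at the two endpoints. By continuity, it is positive on one component, which we call $O_t^+$, and negative on the other, $O_t^-$.

The subspaces $\mathcal N_l$ can jump as $t$ varies. Nevertheless, the labels cannot be exchanged.

*Proposition 3.4:* Let $t_n\to t$ with each $O_{t_n}$ disconnected, and let $X_n^\pm\in O_{t_n}^\pm$ converge to $X^\pm$. If $X^+$ and $X^-$ lie in different components of $O_t$, then $X^+\in O_t^+$.

*Proof:* See Appendix D. ■

## IV. Construction of Continuous Rank-One Solutions

### A. Joins and Approximate Selections

The *join* $Q_1*\dots*Q_N$ of nonempty compact subsets of a Euclidean space is

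$$
\Big\{(\theta_a,\theta_aX^{(a)})_{a=1}^N:\ \theta_a\ge0,\ \sum_a\theta_a=1,\ X^{(a)}\in Q_a\Big\}.
$$

Following Schwarz [12], we obtain $N$ branches from one selection of an $N$-fold join.

For fixed $t$, all sets used below are compact and semialgebraic. Any finite collection of them can therefore be triangulated together, and each is a retract of a neighborhood [17]. We use two standard facts about finite complexes [18], [19].

- **(F1)** A join of $N$ spaces that are $(c-2)$-connected is $(cN-2)$-connected.
- **(F2)** The union of two $r$-connected subcomplexes whose intersection is $(r-1)$-connected is $r$-connected.

We also need a version of the graph approximation theorem for set-valued maps; see [20].

*Lemma 4.1:* Let $t\mapsto J_t$, $t\in T$, be a set-valued map into a Euclidean space with compact graph. Suppose that each $J_t$ is semialgebraic and $(p-1)$-connected. Then for every $\varepsilon>0$ there is a continuous map $g$ on $T$ such that each $g(t)$ is within $\varepsilon$ of $J_r$ for some $r$ within $\varepsilon$ of $t$.

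*Proof:* See Appendix E. ■

### B. Proof of the Upper Bounds

Let $N$ be the entry in Theorem 2.1. If $k=2$ or $O_t$ is connected, let $J_t$ be the join of $N$ copies of $O_t$.

For a disconnected set, (F1) would give only the bound $p+1$. When $k\le1$ and $O_t$ is disconnected, we therefore keep only the ordered part of the join:

$$
J_t=\bigcup_{a=0}^N J_{t,a},\qquad 
J_{t,a}=\underbrace{O_t^+*\dots*O_t^+}_{a}*\underbrace{O_t^-*\dots*O_t^-}_{N-a}.\tag{5}
$$

*The graph of $J$ is compact.* It is bounded, so consider a convergent sequence of points of $J_{t_n}$ with $t_n\to t$. After passing to a subsequence, their entries $X_n^{(a)}$ converge to points $X^{(a)}\in O_t$. If $J_t$ is the full join, the limit belongs to it.

Otherwise, the limit can lie outside $J_t$ only if $X^{(a)}\in O_t^-$ and $X^{(a')}\in O_t^+$ for some $a<a'$. For large $n$, the set $O_{t_n}$ lies in the union of disjoint neighborhoods of $O_t^+$ and $O_t^-$. Thus $X_n^{(a)}$ and $X_n^{(a')}$ lie in different components of $O_{t_n}$. By (5), $X_n^{(a)}\in O_{t_n}^+$ and $X_n^{(a')}\in O_{t_n}^-$. This contradicts Proposition 3.4.

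*Each $J_t$ is $(p-1)$-connected.* Consider first the full join. By (F1), it suffices that $O_t$ be $(c-2)$-connected with $cN\ge p+1$.

- If $(s,k)=(0,0)$, then $O_t$ is a product of complex projective spaces by Lemma 3.1(b), and $c=3$ applies.
- If $(s,k)=(0,2)$, then $O_t\cong\prod_l\mathcal P_l$ is nonempty by Lemma 3.2(a), and $c=1$ applies.
- In the other cases the full join is used only for connected $O_t$, and $c=2$ applies.

The entries of the table satisfy $cN\ge p+1$ in each case.

Now consider (5), and suppose that $O_t^\pm$ are $(c-2)$-connected. For $N\ge2$, the set $J_{t,a+1}$ meets $J_{t,0}\cup\dots\cup J_{t,a}$ exactly in its face $\theta_{a+1}=0$. This face is a join of $N-1$ factors. By (F1), (F2) and induction on $a$, the set $J_t$ is $(c(N-1)-1)$-connected. For $N=1$ this only asserts nonemptiness. It therefore suffices that $c(N-1)\ge p$.

- If $(s,k)=(1,1)$, take $c=2$ and $N=\lceil p/2\rceil+1$.
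- If $(s,k)=(2,0)$, the components are products of complex projective spaces by Proposition 3.3, so $c=3$. We have $3\lfloor p/2\rfloor\ge p$ for all $p\ne1$, and $N=2$ suffices for $p=1$.

*Extraction of the branches.* Apply Lemma 4.1 with $\varepsilon<1/(2N)$, and write $g(t)=(\theta_a(t),Y^{(a)}(t))_a$. At every $t$, some $\theta_a(t)$ is at least $1/(2N)$.

Wherever $\theta_a(t)\ge1/(4N)$, the tuple $Y^{(a)}(t)/\theta_a(t)$ is within a constant multiple of $\varepsilon$ of a point of $O_r$, for some $r$ within $\varepsilon$ of $t$. Replace each block by its leading spectral term. For small $\varepsilon$ this operation is continuous, because the blocks are close to a compact set of nonzero rank-one matrices. By Lemma 3.1(a) and compactness, for small $\varepsilon$ the resulting tuple is feasible at $t$ and has power below $\gamma v(t)$.

Finally, multiply this tuple by a continuous nonnegative function of $\theta_a(t)$ that is $0$ up to $1/(4N)$ and $1$ from $1/(2N)$ on, and extend by zero. The resulting $N$ branches serve all of $T$, without any rescaling. ■

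## V. Examples Attaining the Bounds

In all examples, $b_m=1$ and the cross channels are zero. The number $\delta\in(0,1)$ is chosen according to $\gamma$.

*Example 1 (three single-user families).* Let $K=2$. For $k=0,1,2$, we define a regular family $\mathcal F_k$ with $k$ individual constraints, on a compact convex parameter set of dimension $3-k$. We also define a continuous map $\psi$ that assigns to each rank-one density matrix $P$ a parameter at which $P$ is a bad direction.

- **$\mathcal F_0$.** The parameter $t$ is a $2\times2$ density matrix, and $R=t$. Put $\psi(P)=I-P$. At $t=\psi(P)$, the gain $R\bullet P$ is zero.

- **$\mathcal F_1$.** The parameter is $t\in\mathbb C$ with $|t|\le1$. The gain is $w^HRw=|w_2-tw_1|^2$, where $w_1,w_2$ are the entries of $w$. The constraint is $X_{11}-X_{22}\ge0$. Put $\psi(P)=P_{21}/\max(P_{11},P_{22})$. If $P$ satisfies the constraint, its gain at $t=\psi(P)$ is zero.

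- **$\mathcal F_2$.** The parameter is $t\in[0,1]$, and $R=hh^H+\delta^2I$ with $h=(\sqrt{1-t},-\sqrt t)^T$. The constraints are $\delta\operatorname{Re}X_{21}\pm\operatorname{Im}X_{21}\ge0$. Put $\psi(P)=P_{11}$. If $P$ satisfies the constraints and $t=\psi(P)$, then $P_{21}=\sqrt{t(1-t)}\,e^{j\phi}$ with $|\phi|\le\delta$. Hence
$$
R\bullet P=2t(1-t)(1-\cos\phi)+\delta^2\le2\delta^2.
$$

A large multiple of $\begin{bmatrix}3&1\\1&2\end{bmatrix}$ is strictly feasible in each family. Also $v(t)\le2$ in each. In $\mathcal F_0$, use a principal eigenvector. In $\mathcal F_1$, use $w=(1,z)^T$ with $|z|=1$ and $|z-t|\ge1$. In $\mathcal F_2$, use the better coordinate direction.

In all three families, at $t=\psi(P)$ the direction $P$ is either infeasible or needs power at least $1/(2\delta^2)$.

Either constraint $B\bullet X\ge0$ of $\mathcal F_2$, or both, may be replaced by the soft-shaping constraint

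$$
(\mu R-B)\bullet X\le\mu,\qquad \mu=\|B\|/\delta^2.\tag{6}
$$

The matrix $\mu R-B$ is positive semidefinite. Together with $R\bullet X\ge1$, (6) implies $B\bullet X\ge0$, and the two constraints agree when $R\bullet X=1$. The properties above therefore persist. For regularity, scale the strictly feasible matrix so that $R\bullet X$ is slightly above $1$.

*Example 2 (one user defeats each branch).* Take $n$ users, each following one of the families of Example 1 with its own parameter $t_a$. The product parameter set $T$ is compact and convex, and $v(t)\le2n$. Choose $\delta$ so that $1/(2\delta^2)>2n\gamma$.

Suppose that $n$ branches $W^{(1)},\dots,W^{(n)}$ are given. Let $W=W_a^{(a)}(t)$ be the matrix that branch $a$ assigns to user $a$. Define $\Psi_a(t)=\{\psi(W/\operatorname{tr}W)\}$ if $W\ne0$. If $W=0$, let $\Psi_a(t)$ be the whole parameter set of user $a$.

The map $t\mapsto\prod_a\Psi_a(t)$ has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point. At that point, for every $a$, branch $a$ either cannot satisfy user $a$ or spends more than $\gamma v(t)$ on that user. Hence at least $n+1$ branches are needed.

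This proves the following lower bounds of Theorem 2.1.

- For $(s,k)=(0,k)$, take $\lfloor p/(3-k)\rfloor$ copies of $\mathcal F_k$.
- For $(s,k)=(1,1)$ and $p\ge1$, take one copy of $\mathcal F_2$ with one constraint converted by (6), and $\lfloor(p-1)/2\rfloor$ copies of $\mathcal F_1$. Then $n=\lceil p/2\rceil$.
- For $(s,k)=(2,0)$ and $p=1$, take one copy of $\mathcal F_2$ with both constraints converted.

*Example 3 (one soft-shaping constraint).* Let $n=\lfloor p/2\rfloor\ge1$, $L=1$, and $K=n+2$. Fix a unit vector $e$. The parameter is $uu^H$, where $u$ is a unit vector orthogonal to $e$. Thus $T$ is a complex projective space of real dimension $2n$. The problem is

$$
\text{minimize }\|w\|^2\quad\text{subject to}\quad |e^Hw|^2+\delta|u^Hw|^2\ge1,\qquad |e^Hw|^2\le1-\delta.
$$

A large multiple of $u$ is strictly feasible. The point $w=\sqrt{1-\delta}\,e+u$ shows that $v<2$. Choose $\delta<1/(2\gamma)$.

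Given $n$ branches, consider

$$
u\longmapsto\big(u^HW^{(a)}(uu^H)\,e\big)_{a=1}^n .
$$

This is a continuous odd map from $S^{2n+1}$ to $\mathbb R^{2n}$, so it has a zero by the Borsuk–Ulam theorem. At that zero, each branch $W^{(a)}=ww^H$ has $u^Hw=0$ or $e^Hw=0$. In the first case no multiple of $w$ is feasible. In the second, every feasible multiple has power at least $1/\delta>\gamma v$.

Hence $\lfloor p/2\rfloor+1$ branches are needed for $(s,k)=(1,0)$. Repeating the constraint gives the same bound for $(2,0)$. All remaining entries of the table equal $1$, so Theorem 2.1 is proved. ■

## VI. Conclusion

We have determined the worst-case number of continuous rank-one rules needed for regular $p$-parameter beamforming families with $s+k\le2$. The rank reduction procedures of [1] can be replaced by one continuous near-optimal rule on all such families exactly when $s+k+p\le2$. Beyond that range, the count grows like $p/3$, $p/2$ or $p$, according to the type of constraints, and no fixed power margin lowers it.

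The lower bounds concern rules that must serve every parameter value, and they give no outage probability for a particular channel distribution. The upper bounds prove that the branches exist, and they do not bound the cost of computing or representing them.

## Appendix

### A. Proof of Lemma 3.1

Since $A_{ml}\preceq0$ for $l\ne m$ and $b_m>0$, the SINR constraints force every block to be nonzero. Thus $v(t)>0$. Regularity also gives $\tau_i>0$.

Strictly feasible points are dense in the feasible set and stay feasible at nearby parameters, so $v$ is upper semicontinuous. Minimizers are then locally bounded, and their limits are feasible, so $v$ is continuous.

(a) For each $t$, choose a strictly feasible positive definite point with power below $\gamma v(t)$. By compactness, finitely many such points cover all of $T$ with a uniform margin. Hence, for some $\eta\in(0,1)$, every instance of (2) has a strictly feasible point with all $c_i\le1-\eta$. Choose $\nu\ge2$ with $(s+1)(1-\eta)^\nu<1$.

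The objective is convex and coercive, so $\mathcal X_t$ is nonempty and convex. Every minimizer has all $c_i<1$. Together with the tightened constraints, this gives the strict inequalities claimed, and it bounds the minimizers uniformly.

A limit of minimizers is feasible and is no worse than any strictly feasible point of the limiting instance. It is therefore a minimizer, and the graph is compact. Strict convexity of $\sum_ic_i^\nu$ on the positive orthant makes $c^\star$ unique. Compactness of the graph then makes it continuous.

(b) Fix $t$, and put $y_i=(c_i^\star)^{\nu-1}>0$ and $C_l=\sum_iy_iC_{il}\succ0$. Let $\mathcal L$ be the set of minimizers of $\sum_lC_l\bullet X_l$ under the constraints of (2). First-order optimality gives $\mathcal X_t\subseteq\mathcal L$. Since $y_0>0$,

$$
\mathcal X_t=\{X\in\mathcal L:c_i(X)=c_i^\star,\ i=1,\dots,s\}.\tag{7}
$$

By Slater's condition, this linear SDP has optimal multipliers $\lambda_m\ge0$ and $\mu_{il}\ge0$, with

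$$
Z_l=C_l-\sum_m\lambda_mA_{ml}-\sum_i\mu_{il}\tilde B_{il}\succeq0 .
$$

Let $\mathcal N_l=\ker Z_l$. In the definition of $\mathcal D_l$, use an equation exactly when $\mu_{il}>0$. By complementarity, the normalization of any point of $\mathcal L$ lies in $\prod_l\mathcal D_l$.

For any $P\in\prod_l\mathcal D_l$, the matrix $G(P)$ has nonpositive off-diagonal entries and satisfies

$$
\lambda^TG(P)=(C_l\bullet P_l)_l>0 .
$$

It follows that $\lambda>0$, so all SINR constraints are active on $\mathcal L$. It also follows that $G(P)$ is a nonsingular M-matrix, so its inverse is nonnegative [21]. (Such power-control arguments go back to [2].)

Therefore $x=G(P)^{-1}\tilde b>0$. The point $X=(x_lP_l)_l$ is feasible and complementary, and it is the only point of $\mathcal L$ with normalization $P$. Thus normalization is a homeomorphism from $\mathcal L$ onto $\prod_l\mathcal D_l$. The Schur complement formula gives $f_i(P)=\det G(P)\,(c_i^\star-c_i(X))$, and (7) completes the proof. ■

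### B. Proof of Lemma 3.2

(a) By [15, Th. 2.1], if $P\succeq0$ has rank $r$ and $H_1,H_2$ are Hermitian, then $P=\sum_{a=1}^rz_az_a^H$ with $z_a^HH_iz_a=(H_i\bullet P)/r$ for all $a$ and $i$. Apply this to any $P\in\mathcal D$ and normalize $z_1z_1^H$.

(b) Any two points of $\mathcal P$ lie on the Bloch sphere of a two-dimensional subspace, on which the conditions are affine. If there is at most one equation, its solution set on that sphere is a sphere, a circle or a point. Intersecting with a half-space preserves connectedness. If there are two equations and $\dim\mathcal N\le2$, the only disconnected possibility is the chord case.

It remains to treat two equations $w^HH_1w=w^HH_2w=0$ with $\dim\mathcal N\ge3$. Restrict to a three-dimensional subspace containing two given solutions. The determinant of $\cos\vartheta\,H_1+\sin\vartheta\,H_2$ is negated when $\vartheta$ increases by $\pi$. After rotating the pair, we may therefore assume that $H_1$ is singular.

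If $H_1$ is semidefinite, we have one equation on $\ker H_1$, a case already treated. Otherwise, choose coordinates in which $w^HH_1w=|w_1|^2-|w_2|^2$. Its projective zeros are $[1:e^{j\phi}:z]$ and $[0:0:1]$. On points of the first kind, the second equation reads

$$
\alpha|z|^2+2\operatorname{Re}\big(\bar z\beta(\phi)\big)+\alpha_0+\alpha_1\cos(\phi-\phi_0)=0,\qquad \alpha=(H_2)_{33}.
$$

If $\alpha\ne0$, then $[0:0:1]$ is not a solution. Adding a linear combination of $w_1,w_2$ to $w_3$ gives an equation of the same form with $\beta=0$. The admissible $\phi$ then form a connected subset of the circle, on which $|z|$ is a continuous function of $\phi$. The solution set is a continuous image of this subset times a circle, so it is connected.

If $\alpha=0$, then $[0:0:1]$ is a solution. For each $\phi$, the solutions $z$ form a real line, the whole plane, or the empty set. Each nonempty one has $[0:0:1]$ in its closure, so the union is connected. ■

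### C. Proof of Proposition 3.3

We impose the rank constraints one user at a time. For $d=0,\dots,L$, let

$$
V_d=\Big\{P\in\prod_{l\le d}\mathcal D_l\times\prod_{l>d}\mathcal P_l:\ f_1(P)=\dots=f_s(P)=0\Big\}.
$$

Then $V_L\cong\mathcal X_t$ is nonempty and connected, and $V_0\cong O_t$.

For $d\ge1$, let $\pi$ delete block $d$. It takes values in $Y_d=\prod_{l<d}\mathcal D_l\times\prod_{l>d}\mathcal P_l$, which is connected by Lemma 3.2 because $k\le1$. With the other blocks fixed, $P_d$ is subject to $s+k\le2$ homogeneous linear conditions, at most one of them an inequality. Lemma 3.2(a) gives $\pi(V_{d-1})=\pi(V_d)$. In particular, $V_0$ is nonempty.

Suppose that $V_0$ is disconnected. Choose $d$ with $V_d$ connected and $V_{d-1}$ disconnected. Partition $V_{d-1}$ into nonempty compact sets $F$ and $F'$. Their images cover the connected set $\pi(V_d)$, so

$$
Y'=\pi(F)\cap\pi(F')
$$

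is nonempty and closed.

Over a point of $Y'$, the fiber of $V_{d-1}$ is disconnected. By Lemma 3.2(b), it is in the chord case, with one endpoint in $F$ and the other in $F'$. In particular $s+k=2$.

The chord case persists when the other blocks are perturbed within $Y_d$, and the endpoints move continuously. Since $F$ and $F'$ are open in $V_{d-1}$, the set $Y'$ is open in $Y_d$. Hence $Y'=Y_d$.

Thus $\pi$ maps each of $F$ and $F'$ bijectively onto $Y_d$, and by compactness these maps are homeomorphisms. Restricting them to the connected subset $\prod_{l\ne d}\mathcal P_l$ proves the proposition. ■

### D. Proof of Proposition 3.4

*Step 1: If $P,P'\in O_t$ differ only in a block $l$ other than the pivot $d$, they lie in the same component.*

Let $a_m(P_m)\in\mathbb R^{L+s}$ be the $m$th column of $G(P)$ followed by the entries $C_{im}\bullet P_m$, $i=1,\dots,s$. Let $\hat b=(\tilde b,c_1^\star,\dots,c_s^\star)$. With positive powers $x$ and $x'$,

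$$
\hat b=\sum_mx_ma_m(P_m)=\sum_mx'_ma_m(P'_m).
$$

Modulo the span of $\hat b$ and the columns $a_m(P_m)$ with $m\ne d,l$, this says

$$
x_da_d(P_d)+x_la_l(P_l)\equiv0\equiv x'_da_d(P_d)+x'_la_l(P'_l).
$$

Hence $a_l(P_l')\equiv\kappa\,a_l(P_l)$ with $\kappa=x_d'x_l/(x_dx_l')>0$.

The vectors factored out are columns of the determinants (3), whatever matrix occupies block $d$. Changing $P_l$ to $P_l'$ therefore multiplies each $H_i$, $i\le s$, by $\kappa$. By (4), $\omega_t(P')=\kappa^s\omega_t(P)$, so the signs agree.

*Step 2: Passing to the limit.*

Suppose that $X^+\in O_t^-$ and $X^-\in O_t^+$. Take disjoint open neighborhoods $U^\pm$ of $O_t^\pm$. For large $n$, compactness of the graph gives $O_{t_n}\subset U^+\cup U^-$. By connectedness, $O_{t_n}^+\subset U^-$ and $O_{t_n}^-\subset U^+$.

Pass to a subsequence along which the pivot is a fixed user $l$. By Proposition 3.3, there are $P^{(n)}\in O_{t_n}^+$ and $Q^{(n)}\in O_{t_n}^-$ that differ only in block $l$. Along a further subsequence, they converge to $P\in O_t^-$ and $Q\in O_t^+$. These limits differ only in block $l$, so Step 1 gives $l=d$.

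We may also assume that the bases $(u_1,u_2)$ used in (4) for $P^{(n)}$ converge. The span of the limiting basis contains the ranges of the distinct matrices $P_d$ and $Q_d$, so it is the subspace $\mathcal N_d$ of the instance $t$. The matrices $H_i$ converge as well, because the data and $c^\star$ are continuous. Consequently

$$
\omega_t(P)=\lim_n\omega_{t_n}(P^{(n)})\ge0,
$$

which contradicts $P\in O_t^-$. ■

### E. Proof of Lemma 4.1

Let $J_t^\varepsilon$ be the open $\varepsilon$-neighborhood of $J_t$. Let $U(t,\varepsilon)$ be the union of the sets $J_r^\varepsilon$ over all $r$ with $\operatorname{dist}(r,t)<\varepsilon$.

We claim that for each $\varepsilon>0$ there is $\Delta(\varepsilon)\in(0,\varepsilon)$ with the following property. For every $t$, any map from a sphere of dimension less than $p$ into $U(t,\Delta(\varepsilon))$ extends over the ball within $U(t,\varepsilon)$.

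For each $t'$, choose $\alpha(t')\in(0,\varepsilon)$ so that a retraction onto $J_{t'}$ is defined on $J_{t'}^{2\alpha(t')}$ and moves points by less than $\varepsilon$. A sphere in this neighborhood can be moved into $J_{t'}$ along line segments and contracted there, all within $J_{t'}^\varepsilon$.

Next choose $\beta(t')\in(0,\varepsilon)$ so that $J_r\subset J_{t'}^{\alpha(t')}$ whenever $\operatorname{dist}(r,t')<2\beta(t')$. Cover $T$ by finitely many open balls with centers $t'$ and radii $\beta(t')$. Let $\Delta(\varepsilon)$ be the least of the corresponding numbers $\alpha(t')$ and $\beta(t')$. For $t$ in the ball about $t'$,

$$
U(t,\Delta(\varepsilon))\subset J_{t'}^{2\alpha(t')}\qquad\text{and}\qquad J_{t'}^\varepsilon\subset U(t,\varepsilon).
$$

This proves the claim.

Set $\varepsilon_p=\varepsilon/2$ and $\varepsilon_{i-1}=\Delta(\varepsilon_i)/2$. Triangulate $T$ with mesh below $\varepsilon_0$, and choose a vertex $t_\Sigma$ of each simplex $\Sigma$. We construct $g$ so that $g(\Sigma)\subset U(t_\Sigma,\varepsilon_i)$ for every $i$-simplex $\Sigma$.

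At a vertex $t$, choose $g(t)\in J_t$. Once $g$ is defined on the $(i-1)$-skeleton, the boundary of an $i$-simplex $\Sigma$ maps into $U(t_\Sigma,2\varepsilon_{i-1})$, and the claim provides the extension. At the end, $g(t)\in U(t,\varepsilon)$ for all $t$. ■

## References

[1] Y. Huang and D. P. Palomar, "Rank-constrained separable semidefinite programming with applications to optimal beamforming," *IEEE Trans. Signal Process.*, vol. 58, no. 2, pp. 664–678, 2010.

[2] M. Bengtsson and B. Ottersten, "Optimal and suboptimal transmit beamforming," in *Handbook of Antennas in Wireless Communications*. CRC Press, 2001, ch. 18.

[3] D. Hammarwall, M. Bengtsson, and B. Ottersten, "On downlink beamforming with indefinite shaping constraints," *IEEE Trans. Signal Process.*, vol. 54, pp. 3566–3580, 2006.

[4] Y. Huang and D. P. Palomar, "A dual perspective on separable semidefinite programming with applications to optimal downlink beamforming," *IEEE Trans. Signal Process.*, vol. 58, no. 8, 2010.

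[5] Y. Huang and D. P. Palomar, "Randomized algorithms for optimal solutions of double-sided QCQP with applications in signal processing," *IEEE Trans. Signal Process.*, vol. 62, no. 5, 2014.

[6] M. Kojima, S. Kim, and N. Arima, "Separable QCQPs and their exact SDP relaxations," arXiv:2604.02968, 2026.

[7] W. Xia, G. Zheng, Y. Zhu, J. Zhang, J. Wang, and A. P. Petropulu, "A deep learning framework for optimization of MISO downlink beamforming," *IEEE Trans. Commun.*, vol. 68, no. 3, 2020.

[8] A. A. Ahmadi and B. El Khadir, "Time-varying semidefinite programs," *Math. Oper. Res.*, vol. 46, 2021.

[9] A. Bellon, D. Henrion, V. Kungurtsev, and J. Mareček, "Time-varying semidefinite programming: Geometry of the trajectory of solutions," arXiv:2104.05445.

[10] J. von Neumann and E. Wigner, "Über das Verhalten von Eigenwerten bei adiabatischen Prozessen," *Phys. Z.*, vol. 30, 1929.

[11] D. Corey, C. R. Johnson, R. Kirk, B. Lins, and I. Spitkovsky, "Continuity properties of vectors realizing points in the classical field of values," *Linear Multilinear Algebra*, vol. 61, 2013.

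[12] A. S. Schwarz, "The genus of a fiber space," *Amer. Math. Soc. Transl.*, ser. 2, vol. 55, 1966.

[13] S. Smale, "On the topology of algorithms, I," *J. Complexity*, vol. 3, 1987.

[14] M. Farber, "Topological complexity of motion planning," *Discrete Comput. Geom.*, vol. 29, 2003.

[15] Y. Huang and S. Zhang, "Complex matrix decomposition and quadratic programming," *Math. Oper. Res.*, vol. 32, no. 3, pp. 758–768, 2007.

[16] Yu. Lyubich and A. Markus, "Connectivity of level sets of quadratic forms and Hausdorff–Toeplitz type theorems," *Positivity*, vol. 1, 1997.

[17] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[18] A. Björner, "Topological methods," in *Handbook of Combinatorics*. Elsevier, 1995.

[19] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[20] L. Górniewicz, A. Granas, and W. Kryszewski, "On the homotopy method in the fixed point index theory of multi-valued mappings of compact absolute neighborhood retracts," *J. Math. Anal. Appl.*, vol. 161, 1991.

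[21] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.
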